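# Exact Compatibility Conditions for Nested Risk Measures in Dynamic Electric Vehicle Charging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A station manager charges an electric vehicle (EV) at random spot prices, compensates the customer for any shortage, and minimizes a nested risk measure of the cost. Jiang and Powell asked whether a more risk-averse manager keeps the battery at least as full, a property they call *compatibility*. They proved it for nested mean-CVaR when the battery can be filled in one period, and reported that it fails for slower chargers. We prove that in their model it holds at every charging rate. This is a case of a general theorem for concave charging curves and for prices and marginal compensation that increase with a sequence of independent shocks. Two distinct law-invariant monetary risk measures, each used in every period, are compatible on all such instances if and only if a distortion risk measure separates their comonotone increments. Sufficiency also holds for time-varying measures. Consequently, a continuous one-parameter family of distinct measures is compatible on all instances exactly when it consists of ordered distortion measures. Mean-semideviation fails even for stochastically monotone Markov prices. For distortion measures that dominate the mean, we also show that expected cost is nondecreasing in risk-aversion.

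## 1 Introduction

Buying energy over time at random prices is a well-studied control problem. One line of work describes optimal policies for a fixed objective. Examples include Secomandi (2010) on rate-limited storage, Xu et al. (2016) on EV charging with deadlines, and Devalkar et al. (2018) and Zhu et al. (2025) on operations under dynamic risk measures. The underlying theory of risk-averse Markov decision processes (MDPs) is developed in Ruszczyński (2010) and Bäuerle and Glauner (2022).

A second line asks how the policy moves when the attitude to risk changes. Ahmed et al. (2007) and Yang (2017) give such comparisons for inventory models with coherent risk measures. Bäuerle and Rieder (2017) show that a more risk-averse expected-utility maximizer stops no later. The work closest to ours is Jiang and Powell (2016), henceforth JP.¹

**Motivation.** A nested objective is hard to interpret, so its parameters are usually tuned against a practical metric, such as the probability of an undercharged vehicle. Tuning is reliable when more risk-aversion cannot raise that metric. JP prove this for nested mean-CVaR in two cases, both under a particular mean-reverting price model and a Lipschitz bound on the compensation. Their Theorem 4 lets only the first period's risk parameters vary. Their main result, Theorem 5, lets all parameters vary, but the charger must be able to fill the battery in one period. Their Section 4.3 states that compatibility fails for slower chargers. We know of no later work that revisits this statement.

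**Problem Overview.** Two managers start with the same vehicle and observe the same prices. We ask which pairs of risk measures guarantee that the second manager's battery is always at least as full as the first's.

**The Role of Comonotonicity.** A manager values one more unit of energy against the background of all remaining costs, and the two managers assess that background differently. Ross (1981) and Kihlstrom et al. (1981) showed that background risk can upset comparisons of risk-aversion under expected utility. A distortion measure ignores a background that is comonotone with the added cost, a property also used in the monotone models of Bäuerle and Glauner (2022). Our positive result places a manager with a distortion measure between the two given managers. Our converse shows that nesting can amplify any difference between two risk measures until the managers face essentially unrelated backgrounds.

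**Our Results.** All statements concern the instances of Assumption 1 and the risk measures of Section 2.3.

- If the one-step measures are *separated* by a distortion measure in every period, the charge levels are ordered on every sample path (Theorem 1).
- In particular, JP's Theorem 5 holds at every charging rate, without the Lipschitz bound, and for every pair of mean-CVaR objectives that are ordered by risk-aversion (Corollary 1). This corrects their Section 4.3.
- For two distinct measures, each used in every period, separation is necessary for compatibility on all instances and horizons (Theorem 2). For ordered coherent measures, Markov prices suffice for the converse (Theorem 3).
- A continuous one-parameter family of distinct measures is compatible on all instances exactly when it consists of ordered distortion measures (Corollary 2).
- For distortion measures that dominate the mean, the nested policy exactly solves a constrained expected-cost problem, and more risk-aversion cannot lower expected cost (Theorem 4).

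Section 2 gives the model and Section 3 its structure. Section 4 characterizes compatibility, Section 5 treats the choice of risk parameters, and Section 6 discusses the scope of the results.

¹ We refer to the current version of JP. As we recall it, an earlier version announced monotonicity of the charging thresholds in the mean-CVaR parameters for a model with an uncertain return time. We have not been able to consult that version.

## 2 Mathematical Formulation

Fix $q\in\{1,\infty\}$, according to whether the data are integrable or bounded. A function of several variables is called nondecreasing if it is nondecreasing in each variable.

### 2.1 Dynamic EV Charging Model

The shocks $U_1,\dots,U_{T+1}$ are independent and uniform on $(0,1)$. At time $t$ the manager knows $U^t=(U_1,\dots,U_t)$ and the charge level $R_t\in[0,\bar R]$. The manager chooses $R_{t+1}\in[R_t,\phi_t(R_t)]$ and pays $(R_{t+1}-R_t)P_t(U^t)$. The customer returns at time $T$, so $\phi_T(r)=r$. A compensation $C(R_T,U^{T+1})$ is paid at time $T+1$.

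**Assumption 1.** An *instance* consists of $T$, $\bar R$, $R_0$ and the following data.

(a) Each charging curve $\phi_t:[0,\bar R]\to[0,\bar R]$ is concave and nondecreasing. The rate limit $\phi_t(r)-r$ is nonnegative and nonincreasing.

(b) Each price $P_t:(0,1)^t\to\mathbb R$ is nondecreasing and belongs to $L^q$.

(c) $C(r,u)=\int_r^{\bar R}m(z,u)\,dz$, where $m$ is nonincreasing in $z$ and nondecreasing in $u$, and $m(0,\cdot),m(\bar R,\cdot)\in L^q$.

Part (a) allows constant rate limits and rates that taper as the battery fills. By taking conditional quantiles, part (b) covers every $L^q$ price process whose next value is stochastically increasing in its past values. Prices may be negative.

**Example 1 (The JP Model).** Prices follow $P_{t+1}=e^{-\kappa_Y}P_t+\psi_{t+1}$, where the $\psi_t$ are independent mixtures of normals. The rate limit is $x_{\max}$ and the capacity is $R_{\max}$. With $\bar R=\min\{R_0+Tx_{\max},R_{\max}\}$ and $h=\bar R-R_T$, the compensation is
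$$[1+\gamma_h h+\gamma_Y(Y_{T+1})]\,h\,p_{\rm ref}.$$
Here $\gamma_h,p_{\rm ref}\ge0$, and $Y_{T+1}$ is $P_{T+1}$ minus a seasonal constant. No level above $\bar R$ can be reached, so we may take $\phi_t(r)=\min\{r+x_{\max},\bar R\}$ for $t<T$. Assumption 1 holds with $q=1$ and
$$m=p_{\rm ref}\,[1+2\gamma_h(\bar R-z)+\gamma_Y(Y_{T+1})]$$
whenever $\gamma_Y$ is nondecreasing and $\gamma_Y(Y_{T+1})$ is integrable. Both conditions follow from JP's assumptions. We omit their access fee, which does not depend on the policy.

### 2.2 The Base Model and Practical Metrics

The total cost of a policy $\pi$ is
$$\Gamma^\pi=\sum_{t<T}(R^\pi_{t+1}-R^\pi_t)P_t+C(R^\pi_T,U^{T+1}).$$
Following JP, its *practical reward* is $-\mathbf E\,\Gamma^\pi$. Its *practical risk* is $\rho_{\rm base}[f^-(\pi)]$, where $\rho_{\rm base}$ is a monotone functional and $f^-(\pi)=f^-(R_0^\pi,\dots,R^\pi_T,U^{T+1})$. The function $f^-$ is *resource-monotone* if it is nonincreasing in the charge levels. The shortage and the indicator of an inadequate charge are examples. The *base model* is
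$$\text{maximize}_\pi\ -\mathbf E\,\Gamma^\pi\quad\text{subject to}\quad\rho_{\rm base}[f^-(\pi)]\le\varepsilon. \tag{1}$$

### 2.3 The Risk-Averse MDP Model

A *risk measure* is a law-invariant, monotone, Lipschitz map $\rho:L^q(0,1)\to\mathbb R$ with $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$ for constants $c$. Monotonicity and translation invariance give
$$|\rho(X)-\rho(Y)|\le\|X-Y\|_\infty. \tag{2}$$
For $q=\infty$, every normalized law-invariant monetary risk measure therefore qualifies. Convexity is not assumed. A risk measure is *coherent* if it is also subadditive and positively homogeneous.

For nondecreasing $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$, the *distortion measure* $\nu_g$ is
$$\nu_g(X)=\int_0^\infty g(\mathbf P(X>x))\,dx-\int_{-\infty}^0[1-g(\mathbf P(X>x))]\,dx.$$
It is a risk measure on $L^\infty$, and also on $L^1$ if $g$ is Lipschitz. It is positively homogeneous and comonotone additive (Schmeidler, 1986; Denneberg, 1994). In particular,
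$$\nu_g(X+Y)=\nu_g(X)+\nu_g(Y)\quad\text{for nondecreasing }X,Y. \tag{3}$$
With $\chi_s=\mathbf 1_{(1-s,1)}$ we have $\nu_g(\chi_s)=g(s)$. Thus $\nu_g\le\nu_{g'}$ if and only if $g\le g'$. Primes always mark a second object, never a derivative.

Given $\rho_0,\dots,\rho_T$, the nested objective is minimized by the Bellman recursion (Ruszczyński, 2010). Set $V_{T+1}=C$ and, for $u\in(0,1)^t$,
$$\tilde V_t(y,u)=\rho_t\big(V_{t+1}(y,u,\cdot)\big),\qquad V_t(r,u)=\min_{r\le y\le\phi_t(r)}\big\{(y-r)P_t(u)+\tilde V_t(y,u)\big\}. \tag{4}$$
By *the optimal policy* we mean the policy that takes the smallest minimizer in (4). In Example 1 with mean-CVaR, it is the basestock policy of JP's Theorem 2.

## 3 Structure of the Risk-Averse MDP

Proofs omitted from the text are given in Appendix A.

**Proposition 1 (Regularity and Monotonicity).** *The functions $V_t$ and $\tilde V_t$ are finite, continuous in $r$, zero at $r=\bar R$, and nondecreasing in $u$. They are bounded in absolute value, uniformly in $r$, by an $L^q$ function of $u$.*

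The next lemma handles the rate limit. It is a one-dimensional case of the lattice arguments of Topkis (1998). For a charging curve $\phi$ and a continuous function $F$, let $M_F(r)$ be the minimum of $F$ on $[r,\phi(r)]$, and let $y_F(r)$ be the smallest minimizer.

**Lemma 1 (Comparison under a Rate Limit).** *Let $F,G$ be continuous, with $G-F$ nonincreasing. Then (i) $M_G-M_F$ is nonincreasing, and (ii) $y_F(r)\le y_G(r')$ whenever $r\le r'$.*

Under distortion measures, stored energy is worth more after higher shocks. JP prove a derivative form of this for mean-CVaR in their model.

**Proposition 2 (Value of Stored Energy).** *Suppose every $\rho_t$ is a distortion measure. Then $V_t$ is convex in $r$. For $r<r'$, the difference $V_t(r,u)-V_t(r',u)$ is nondecreasing in $u$, and*
$$\tilde V_t(r,u)-\tilde V_t(r',u)=\rho_t\big(V_{t+1}(r,u,\cdot)-V_{t+1}(r',u,\cdot)\big). \tag{5}$$

## 4 Practical Risk Compatibility

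### 4.1 Defining Compatibility and Separation

Let $R_t$ and $R'_t$ be the charge levels under the optimal policies for $(\rho_t)$ and $(\rho'_t)$, with the same $R_0$ and the same shocks.

**Definition 1 (Compatibility).** The ordered pair of objectives is *compatible* on an instance if $R_t\le R'_t$ almost surely for all $t$. A pair $(\rho,\rho')$ is *universally compatible* if the choices $\rho_t\equiv\rho$ and $\rho'_t\equiv\rho'$ are compatible on every instance.

Compatibility is equivalent to JP's conclusion that no resource-monotone $f^-$ increases, since $f^-=-R_t$ is allowed. JP call one nested objective *more risk-averse* than another if it is at least as large on every cost sequence. This is equivalent to $\rho_t\le\rho'_t$ for all $t$. One direction follows from monotonicity, and the other by testing on costs that depend on a single shock.

The order that governs compatibility compares increments of the risk measures.

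**Definition 2 (Tail Weights and Separation).** For $s\in[0,1]$, let
$$\overline g_\rho(s)=\sup_{X,c}\frac{\rho(X+c\chi_s)-\rho(X)}{c},\qquad \underline g_\rho(s)=\inf_{X,c}\frac{\rho(X+c\chi_s)-\rho(X)}{c},$$
where $X$ is bounded and nondecreasing and $c>0$. The pair $(\rho,\rho')$ is *separated*, written $\rho\preceq\rho'$, if $\overline g_\rho\le\underline g_{\rho'}$ on $[0,1]$.

By (3), both tail weights of $\nu_g$ equal $g$. For distortion measures, $\preceq$ is therefore the same as $\le$. If $\rho$ is coherent, then $\overline g_\rho(s)=\rho(\chi_s)$, and the supremum is attained at $X=0$.

**Lemma 2 (Separating Distortion).** *We have $\rho\preceq\rho'$ if and only if some distortion risk measure $\nu$ satisfies*
$$\rho(X+Y)-\rho(X)\le\nu(Y)\le\rho'(Z+Y)-\rho'(Z) \tag{6}$$
*for all nondecreasing $X,Y,Z\in L^q$.*

### 4.2 Compatibility Results

**Theorem 1 (Compatibility at Every Charging Rate).** *Under Assumption 1, suppose $\rho_t\preceq\rho'_t$ for $t=0,\dots,T$. Then $R_t\le R'_t$ for all $t$ on every sample path.*

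*Proof.* Let $\nu_t$ separate $\rho_t$ and $\rho'_t$ as in Lemma 2. Write $V$, $V^\circ$ and $V'$ for the value functions of $(\rho_t)$, $(\nu_t)$ and $(\rho'_t)$. We show by backward induction that, for all $u$ and $r<r'$,
$$V_t(r,u)-V_t(r',u)\le V^\circ_t(r,u)-V^\circ_t(r',u)\le V'_t(r,u)-V'_t(r',u). \tag{7}$$

**Base Case.** At $t=T+1$, all three functions equal $C$.

**Inductive Step.** Assume (7) at $t+1$. Fix $u\in(0,1)^t$ and $r<r'$, and put
$$X=V_{t+1}(r',u,\cdot),\qquad Z=V'_{t+1}(r',u,\cdot),\qquad Y=V^\circ_{t+1}(r,u,\cdot)-V^\circ_{t+1}(r',u,\cdot).$$
Proposition 1 shows that $X$ and $Z$ are nondecreasing, and Proposition 2 shows the same for $Y$. The induction hypothesis gives
$$V_{t+1}(r,u,\cdot)\le X+Y,\qquad V'_{t+1}(r,u,\cdot)\ge Z+Y.$$
By monotonicity and (6),
$$\begin{aligned}\tilde V_t(r,u)-\tilde V_t(r',u)&\le\rho_t(X+Y)-\rho_t(X)\le\nu_t(Y)\\&\le\rho'_t(Z+Y)-\rho'_t(Z)\le\tilde V'_t(r,u)-\tilde V'_t(r',u).\end{aligned}$$
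By (5), $\nu_t(Y)=\tilde V^\circ_t(r,u)-\tilde V^\circ_t(r',u)$.

Define $F(y)=yP_t(u)+\tilde V_t(y,u)$, and define $F^\circ$ and $F'$ likewise. We have shown that $F^\circ-F$ and $F'-F^\circ$ are nonincreasing. Since $V_t(r,u)=M_F(r)-rP_t(u)$, Lemma 1(i) gives (7) at $t$.

**Comparing the Paths.** At every time and history, $F'-F$ is nonincreasing. If $R_t\le R'_t$, Lemma 1(ii) gives
$$R_{t+1}=y_F(R_t)\le y_{F'}(R'_t)=R'_{t+1}.$$
The theorem follows from $R_0=R'_0$. ∎

For $\lambda\in[0,1]$ and $\alpha\in(0,1)$, the measure $(1-\lambda)\mathbf E+\lambda\,\mathrm{CVaR}_\alpha$ has the distortion function
$$g(s)=s+\min\Big\{\frac{\lambda\alpha}{1-\alpha}\,s,\ \lambda(1-s)\Big\}.$$
Comparing near $s=0$ and $s=1$ shows that two such functions are ordered exactly when both coefficients are ordered. Theorem 1 therefore gives the following.

**Corollary 1 (Mean-CVaR).** *The nested mean-CVaR objective with parameters $(\lambda'_t,\alpha'_t)$ is more risk-averse than the one with $(\lambda_t,\alpha_t)$ if and only if*
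$$\lambda_t\le\lambda'_t\quad\text{and}\quad\frac{\lambda_t\alpha_t}{1-\alpha_t}\le\frac{\lambda'_t\alpha'_t}{1-\alpha'_t}\qquad\text{for all }t. \tag{8}$$
*Under (8), the pair is compatible on every instance, including Example 1 with any $x_{\max}$.*

Condition (8) is strictly weaker than JP's componentwise order, because $\alpha_t$ may fall if $\lambda_t$ rises enough. The corollary contains their Theorems 4 and 5.

**Remark 1.** The obstacle in JP's Section 4.3 is their region III. There, at price $P$, the less risk-averse threshold lies below $r$ and the more risk-averse threshold lies above $r+x_{\max}$. By convexity, these two facts give
$$\partial_r\tilde V_t(r)\ge-P\ge\partial_r\tilde V'_t(r+x_{\max}),$$
which is the inequality their argument needs. JP also mention numerical evidence of incompatibility, without details. Corollary 1 rules this out for the exact optimal policies of the model as stated.

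### 4.3 Incompatibility

The converse needs two lemmas. For a bounded nondecreasing function $A(u_1,\dots,u_n)$, apply $\rho$ in $u_n$, then in $u_{n-1}$, and so on down to $u_2$. Denote the resulting function of $u_1$ by $\mathcal NA$. Define $\mathcal N'A$ in the same way from $\rho'$. We write $B\approx_\eta X$ if $\|B-X-k\|_\infty\le\eta$ for some constant $k$.

The first lemma is the main step. It says that the two managers' valuations of a single future price can be prescribed independently, up to constants and a small error.

**Lemma 3 (Decoupling).** *Let $\rho\ne\rho'$. For all bounded nondecreasing $X,Z$ and all $\eta>0$, there are $n\ge2$ and a bounded nondecreasing $A:(0,1)^n\to\mathbb R$ with $\mathcal NA\approx_\eta X$ and $\mathcal N'A\approx_\eta Z$.*

**Lemma 4 (Reversal of One Decision).** *Suppose $\overline g_\rho(s)>\underline g_{\rho'}(s)$, and let $\delta\in(0,1/2)$. There are bounded nondecreasing $X\ge0$ and $Z\ge1$, and numbers $d>0$ and $0<\eta<c$, with the following property. Let $K\in\mathbb R$, $\|\Theta-K-c\chi_s\|_\infty\le\eta$, $B\approx_\eta X$ and $B'\approx_\eta Z$. For $x\in[0,1]$, put*
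$$J(x)=x(K+d)+\rho\big(B+(1-x)\Theta\big),\qquad J'(x)=x(K+d)+\rho'\big(B'+(1-x)\Theta\big).$$
*Then every minimizer of $J$ is at least $1-\delta$, and every minimizer of $J'$ is at most $\delta$. If $\rho$ is coherent, one can take $X=0$.*

**Theorem 2 (Exact Characterization).** *A pair of risk measures $(\rho,\rho')$ is universally compatible if and only if $\rho=\rho'$ or $\rho\preceq\rho'$.*

*If neither holds, then for every $\delta\in(0,1/2)$ there is an instance with bounded positive prices, $R_0=0$, $\bar R=2$, rate limit $1$, and compensation linear in the shortage, on which*
$$R_T\ge2-\delta\quad\text{and}\quad R'_T\le1+\delta\qquad\text{on every sample path.}$$

*Proof.* Equal measures give equal policies, and Theorem 1 covers separated pairs. Suppose now that $\rho\ne\rho'$ and $\overline g_\rho(s)>\underline g_{\rho'}(s)$ for some $s$.

**The Instance.** Take $X,Z,c,d,\eta$ from Lemma 4, and then $n$ and $A$ from Lemma 3. Add a constant so that $A\ge1$, and choose $K>\sup A$. Let $T=n+1$ and $\phi_t(r)=\min\{r+1,2\}$ for $t<T$. Set
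$$P_0=K+d,\qquad P_n=A,\qquad P_t=K+c+u_t\ \text{ for all other }t,$$
$$C(r,u)=(2-r)\,\Theta(u_1),\qquad\Theta=K+c\chi_s.$$
Assumption 1 holds.

**Later Decisions.** The last chance to charge is at time $n$. The compensation rate $\Theta$ is then known and exceeds $A$, so both managers buy as much as they can. Thus
$$V_n(r,\cdot)=V'_n(r,\cdot)=\min\{2-r,1\}\,A+(1-r)^+\,\Theta. \tag{9}$$
This function is $(K+c)$-Lipschitz in $r$. By (2), applying a risk measure preserves that constant. Since $P_t>K+c$ for $1\le t<n$, backward induction shows that neither manager buys in those periods. For $r\in[0,1]$, translation invariance now gives
$$V_1(r,\cdot)=\mathcal NA+(1-r)\Theta,\qquad V'_1(r,\cdot)=\mathcal N'A+(1-r)\Theta.$$

**The First Decision.** At time $0$, the managers minimize the functions $J$ and $J'$ of Lemma 4, with $B=\mathcal NA$ and $B'=\mathcal N'A$. Hence $R_1\ge1-\delta$ and $R'_1\le\delta$. Each buys exactly one more unit, at time $n$. ∎

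**Remark 2.** The characterization is unchanged if only fast chargers are allowed. Remove the rate limit, use the right side of (9) as the compensation, and set $P_n=K+c+u_n$. Assumption 1 still holds, and nothing is bought after time $0$. On $[1,2]$, the functions $\tilde V_0$ and $\tilde V'_0$ are $K$-Lipschitz, while $P_0>K$. Neither manager buys more than one unit, so Lemma 4 gives the same reversal.

The prices in Theorem 2 depend on the history of shocks. For ordered coherent measures this can be avoided.

**Theorem 3 (Incompatibility with Markov Prices).** *Let $\rho\le\rho'$ be distinct coherent risk measures with $\overline g_\rho(s)>\underline g_{\rho'}(s)$ for some $s\in(0,1)$, and let $\delta\in(0,1/2)$. There is an instance with a constant compensation rate and bounded, positive, stochastically monotone Markov prices, with time-dependent transitions, on which the expected shortage is at most $s\delta$ under $\rho$ and at least $s(1-\delta)$ under $\rho'$.*

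**Example 2 (Mean-Semideviation).** For $\kappa\in[0,1]$, the measure $\rho_\kappa(X)=\mathbf EX+\kappa\,\mathbf E(X-\mathbf EX)^+$ is coherent and increases with $\kappa$. Its upper tail weight is $s+\kappa s(1-s)$.

For $X=\chi_\epsilon$ and $0<c\le\epsilon<s$, the quotient in Definition 2 equals $s+\kappa\epsilon(1-s)$. Letting $\epsilon\downarrow0$ shows that the lower tail weight is at most $s$. Theorem 3 therefore applies to *every* pair $0<\kappa<\kappa'\le1$.

In contrast, $\rho_\kappa\preceq(1-\kappa)\mathbf E+\kappa\,\mathrm{CVaR}_{1/2}$, because $s(1-s)\le\min\{s,1-s\}$. That pair is universally compatible.

## 5 Selecting the Risk Measure and Its Parameters

In practice, risk-aversion is tuned along a continuous family. Theorem 2 identifies the families for which this is always safe.

**Corollary 2 (Compatible Families).** *Let $(\rho^b)$ be pairwise distinct risk measures indexed by a nondegenerate interval, with $b\mapsto\rho^b(X)$ continuous for every bounded $X$. All pairs $(\rho^b,\rho^{b'})$ with $b<b'$ are universally compatible if and only if every $\rho^b$ is a distortion measure and $\rho^b$ is nondecreasing in $b$.*

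We next consider the reward side of (1). Define the risk premium
$$\Delta_t(y,u)=\tilde V_t(y,u)-\int_0^1V_{t+1}(y,u,v)\,dv,$$
and let $f^*(\pi)=\sum_{t=0}^T\Delta_t(R^\pi_{t+1},U^t)$, where $R^\pi_{T+1}=R^\pi_T$.

**Theorem 4 (Exact Base Model and Monotone Reward).** *Under Assumption 1, let $\rho_t=\nu_{g_t}$ with $g_t(s)\ge s$ for all $s,t$, and let $\pi^*$ be the optimal policy.*

*(i) The function $f^*$ is nonnegative and resource-monotone, and $\pi^*$ minimizes $\mathbf E[\Gamma^\pi+f^*(\pi)]$ over all policies. Hence $\pi^*$ solves (1) for the practical risk $\mathbf Ef^*$ and the level $\varepsilon=\mathbf Ef^*(\pi^*)$.*

*(ii) If $\rho_t\preceq\rho'_t$ for all $t$, the optimal policy $\pi'$ for $(\rho'_t)$ satisfies $\mathbf E\,\Gamma^{\pi'}\ge\mathbf E\,\Gamma^{\pi^*}$.*

Take $N$ mean-CVaR objectives ordered by (8), and any resource-monotone practical risk. By Theorems 1 and 4, practical risk and practical reward are both nonincreasing along the list. The first candidate that is feasible for (1), if there is one, is therefore a best candidate. Given exact evaluations of practical risk, bisection finds it after solving at most $\lceil\log_2(N+1)\rceil$ MDPs.

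## 6 Insights and Discussion

Universal compatibility depends on the risk measures and not on the speed of the charger. Ordered mean-CVaR objectives remain compatible under slow and tapered charging. Mean-semideviation can fail even under fast charging, by Remark 2. Theorem 1 and Theorem 4(ii) also cover a random reservation length revealed before charging starts, since they apply to each realized length.

The common direction of the shocks in Assumption 1 cannot simply be dropped. Take $T=2$, $R_0=0$, $\bar R=2$, rate limit $1$, and $H=\chi_{1/2}(U_1)$. Let $P_0=17/4$ and $P_1=1+2H$, and let the compensation rate be $5-H$. Every manager buys one unit at time $1$. Under $\nu_g$, buying $x$ at time $0$ then costs
$$\tfrac{17}{4}x+1+5(1-x)+(1+x)\,g(1/2).$$
The slope in $x$ is $-1/4$ for the expectation and $1/4$ for $\mathrm{CVaR}_{1/2}$. The risk-neutral manager fills the battery, and the risk-averse manager leaves it half empty.

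The necessity results have a definite scope. They construct the price process, and the horizon they need depends on the pair of measures. They do not assert that every distinct non-separated pair fails under JP's particular price process, or at a prescribed horizon.

## 7 Conclusion

For instances satisfying Assumption 1, more risk-aversion in nested mean-CVaR never lowers the charge level and never lowers expected cost, whatever the charging rate. For two distinct risk measures, each used in every period, the charge levels are ordered on all such instances exactly when a distortion measure separates them. The corresponding characterization for a fixed price model remains open.

## A Proofs

**Proof of Proposition 1.** Let
$$\Lambda=|m(0,\cdot)|+|m(\bar R,\cdot)|+\sum_{t\le T}|P_t|.$$
For $u\in(0,1)^t$, let $\Lambda_t(u)$ be the $L^q$ norm of $\Lambda(u,\cdot)$ in the remaining variables, with $\Lambda_{T+1}=\Lambda$. Almost every section of a nondecreasing $L^q$ function is in $L^q$, and every section lies between two such sections. Hence $\Lambda_t(u)$ is finite for every $u$. Moreover, $\|\Lambda_{t+1}(u,\cdot)\|_q=\Lambda_t(u)$ and $|P_t|\le\Lambda_t$.

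The function $C$ is $\Lambda_{T+1}$-Lipschitz in $r$, zero at $\bar R$, and nondecreasing in $u$. Suppose $V_{t+1}$ has these properties with Lipschitz constant $k\Lambda_{t+1}$. Its sections are then in $L^q$. If $\rho_t$ is $L$-Lipschitz, then $\tilde V_t$ is $Lk\Lambda_t$-Lipschitz, zero at $\bar R$, and nondecreasing in $u$.

Both endpoints of $[r,\phi_t(r)]$ are $1$-Lipschitz in $r$, so $V_t$ is $(Lk+2)\Lambda_t$-Lipschitz. It vanishes at $\bar R$. It is nondecreasing in $u$ because $y-r\ge0$ in (4). ∎

Nondecreasing functions on a cube are Lebesgue measurable. Together with continuity in $r$, this makes the smallest minimizer in (4) measurable.

**Proof of Lemma 1.** (i) For $r<r'$, we must show
$$M_G(r')+M_F(r)\le M_F(r')+M_G(r).$$
Let $a=y_F(r')$ and $b=y_G(r)$, so the right side is $F(a)+G(b)$. If $a\ge b$, the left side is at most $G(a)+F(b)\le F(a)+G(b)$. If $a<b$, then
$$r\le r'\le a<b\le\phi(r)\le\phi(r').$$
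Thus $b$ is feasible at $r'$ and $a$ is feasible at $r$, so the left side is at most $G(b)+F(a)$.

(ii) Suppose $a=y_F(r)>b=y_G(r')$. Then $r\le r'\le b<a\le\phi(r)\le\phi(r')$, so both points are feasible at both states. Since $a$ is the smallest minimizer of $F$, we have $F(a)<F(b)$. As $G-F$ is nonincreasing, $G(a)<G(b)$. This contradicts the choice of $b$. ∎

**Proof of Proposition 2.** Both properties of $V_{T+1}$ follow from Assumption 1(c). Assume them for $V_{t+1}$.

The function $V_{t+1}(r,u,\cdot)$ is the sum of the nondecreasing functions $V_{t+1}(r',u,\cdot)$ and $V_{t+1}(r,u,\cdot)-V_{t+1}(r',u,\cdot)$. So (3) gives (5). It follows that $\tilde V_t(r,u)-\tilde V_t(r',u)$ is nondecreasing in $u$.

Apply $\rho_t$ to the convexity inequality for $V_{t+1}$. Monotonicity, positive homogeneity and (3) show that $\tilde V_t$ is convex in $r$. The set $\{(r,y):r\le y\le\phi_t(r)\}$ is convex, so $V_t$ is convex too.

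Now let $u\le u'$, $p=P_t(u)$, $p'=P_t(u')$ and $F=\tilde V_t(\cdot,u)$. Define
$$H(r,p)=\min_{0\le x\le\phi_t(r)-r}\{xp+F(r+x)\},$$
so that $H(\cdot,p)=V_t(\cdot,u)$. Since $\tilde V_t(\cdot,u')-F$ is nonincreasing, Lemma 1(i) shows that $V_t(\cdot,u')-H(\cdot,p')$ is nonincreasing. It remains to prove that, for $r<r'$,
$$H(r',p')+H(r,p)-H(r',p)-H(r,p')\le0. \tag{10}$$
Let $a$ be optimal at $(r',p)$ and $b$ at $(r,p')$.

If $a\le b$, use $a$ at $(r',p')$ and $b$ at $(r,p)$. The left side of (10) is at most $(a-b)(p'-p)\le0$.

If $a>b$, use $b$ at $(r',p')$ and $a$ at $(r,p)$. Both are feasible because the rate limit is nonincreasing. The left side of (10) is at most
$$F(r'+b)+F(r+a)-F(r'+a)-F(r+b),$$
which is nonpositive by convexity.

Thus $V_t(\cdot,u')-V_t(\cdot,u)$ is nonincreasing, which is the remaining claim. ∎

**Proof of Lemma 2.** Taking $Y=c\chi_s$ in (6) gives $\overline g_\rho(s)\le\nu(\chi_s)\le\underline g_{\rho'}(s)$.

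Conversely, suppose $\rho\preceq\rho'$ and put $g=\overline g_\rho$. This function is nondecreasing, with $g(0)=0$ and $g(1)=1$. If $q=1$ and $\rho$ is $L$-Lipschitz, each quotient in Definition 2 is $L$-Lipschitz in $s$, and so is $g$. Hence $\nu=\nu_g$ is a risk measure for either value of $q$.

Let $X,Z$ be bounded and nondecreasing, and let $Y=y_0+\sum_{i=1}^kc_i\chi_{s_i}$ with $c_i>0$. Add the terms of $Y$ to $X$ one at a time. Every partial sum is nondecreasing, so
$$\rho(X+Y)-\rho(X)\le y_0+\sum_ic_i\,g(s_i)=\nu(Y).$$
The same argument with $\underline g_{\rho'}\ge g$ gives the second inequality in (6). Nondecreasing step functions are dense among the nondecreasing functions in $L^q$, so continuity completes the proof. ∎

**Proof of Lemma 3.** Adding constants, we may assume $X,Z\ge0$.

**Step 1 (Two Different Gradients).** By law invariance and density, $\rho$ and $\rho'$ differ at some nondecreasing step function. Let $I_1,\dots,I_N$ be its intervals of constancy, from left to right. Identify step functions on this partition with vectors in $\mathbb R^N$.

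On the cone $\{w_1\le\dots\le w_N\}$, the Lipschitz function $\rho-\rho'$ vanishes at $0$ and is not identically zero. Its gradient therefore cannot vanish almost everywhere in the interior. By Rademacher's theorem, both measures are differentiable almost everywhere. So there is a point $W$ with $W_1<\dots<W_N$ at which they have different gradients $Q$ and $Q'$.

Monotonicity and translation invariance make $Q$ and $Q'$ probability vectors. Hence there are indices $i,j$ with
$$Q_i>Q'_i\ge0,\qquad Q'_j>Q_j\ge0.$$

**Step 2 (Amplification).** For $k\ge1$, $\ell\in\{i,j\}$ and $v\in(0,1)^k$, put
$$G_\ell(\epsilon;v)=\sum_{h=1}^kW(v_h)+\epsilon\prod_{h=1}^k\mathbf 1_{I_\ell}(v_h).$$
If $\epsilon$ lies between $0$ and the smallest jump of $W$, this function is nondecreasing in $v$. It is also nondecreasing in $\epsilon$. Let
$$f_\ell(\epsilon)=\rho(W+\epsilon\mathbf 1_{I_\ell})-\rho(W)=Q_\ell\,\epsilon+o(\epsilon).$$
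Since $f_\ell(0)=0$, applying $\rho$ to $G_\ell$ in the variable $v_k$ gives
$$\rho(W)+\sum_{h<k}W(v_h)+f_\ell(\epsilon)\prod_{h<k}\mathbf 1_{I_\ell}(v_h).$$
After all $k$ applications, we obtain $k\rho(W)$ plus the $k$-fold iterate of $f_\ell$ at $\epsilon$. By the chain rule, this equals
$$k\rho(W)+Q_\ell^k\,\epsilon+o(\epsilon).$$
Under $\rho'$, the value is $k\rho'(W)+(Q'_\ell)^k\epsilon+o(\epsilon)$.

**Step 3 (Repetition).** For $M\ge1$, let $n=1+2Mk$. Split $u_2,\dots,u_n$ into consecutive blocks $v^1,\dots,v^{2M}$ of length $k$, and define
$$A=\sum_{h=1}^{M}G_i\Big(\frac{X(u_1)}{MQ_i^k};v^h\Big)+\sum_{h=M+1}^{2M}G_j\Big(\frac{Z(u_1)}{M(Q'_j)^k};v^h\Big).$$
For fixed $k$ and large $M$, this function is bounded and nondecreasing. By translation invariance, the blocks can be evaluated one at a time, from last to first, and their values add. Up to additive constants, Step 2 gives
$$\mathcal NA=X+(Q_j/Q'_j)^kZ+M\,o(1/M),\qquad \mathcal N'A=(Q'_i/Q_i)^kX+Z+M\,o(1/M)$$
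as $M\to\infty$. The errors are uniform in $u_1$ because $X$ and $Z$ are bounded.

Both ratios are less than one. Choose $k$ so that the terms containing them are at most $\eta/2$. Then choose $M$ so that $A$ is nondecreasing and the errors are at most $\eta/2$. ∎

**Proof of Lemma 4.** Choose $\theta$ strictly between $\underline g_{\rho'}(s)$ and $\overline g_\rho(s)$. For some bounded nondecreasing $X_0$, the Lipschitz function $z\mapsto\rho(X_0+z\chi_s)$ has a difference quotient above $\theta$ on $[0,\infty)$. It therefore has a derivative $a>\theta$ at some $z_0>0$. Put $X=X_0+z_0\chi_s$. If $\rho$ is coherent, take instead $X=0$ and $a=\rho(\chi_s)=\overline g_\rho(s)$.

The same argument for $\rho'$ gives $Z$ and $a'<\theta$. Add constants, if needed, so that $X\ge0$ and $Z\ge1$. Then $0\le a'<a\le1$ and, as $z\downarrow0$,
$$\rho(X+z\chi_s)=\rho(X)+az+o(z),\qquad\rho'(Z+z\chi_s)=\rho'(Z)+a'z+o(z).$$
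Let $\epsilon=\delta(a-a')/8$. Choose $c>0$ so that both remainders have absolute value at most $\epsilon c$ on $[0,c]$. Set $\eta=\epsilon c/2$ and $d=c(a+a')/2$.

By (2), up to additive constants, $J(x)$ is within $2\epsilon c$ of $-xc(a-a')/2$, and $J'(x)$ is within $2\epsilon c$ of $xc(a-a')/2$. Thus $J(x)\le J(1)$ implies
$$(1-x)\,c\,(a-a')/2\le4\epsilon c,$$
that is, $x\ge1-\delta$. Likewise, $J'(x)\le J'(0)$ implies $x\le\delta$. ∎

**Proof of Theorem 3.** Take $Z,c,d,\eta$ from Lemma 4, with $X=0$. The measures differ at some bounded nondecreasing $W$. After shifting and scaling, we have $\inf W>0$, $\rho'(W)=1$ and $\rho(W)=b\in(0,1)$. Define
$$S_t=Z(u_1)\prod_{h=2}^tW(u_h).$$
Choose $n\ge3$ with $b^{n-1}\|Z\|_\infty\le\eta$. Positive homogeneity gives
$$\mathcal NS_n=b^{n-1}Z\approx_\eta0,\qquad\mathcal N'S_n=Z.$$

Choose $K>\sup S_n$. Let $T=n+1$, $R_0=0$ and $\bar R=2$, with rate limit $1$ and compensation $(K+c)(2-r)$. Set
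$$P_0=K+d,\qquad P_1=\begin{cases}K+\eta u_1,&u_1\le1-s,\\K+c+u_1,&u_1>1-s,\end{cases}$$
$$P_t=K+c+S_t\ \ (1<t<n),\qquad P_n=S_n,\qquad P_T=K.$$
The price $P_1$ is strictly increasing in $u_1$. Each later price is a nondecreasing function of the preceding price and a fresh shock. The price process is therefore Markov and stochastically monotone.

As in Theorem 2, both managers buy as much as possible at time $n$ and nothing at times $2,\dots,n-1$. By positive homogeneity,
$$\tilde V_1(y,\cdot)=\min\{2-y,1\}\,\mathcal NS_n+(1-y)^+(K+c),$$
and likewise under $\rho'$. Both $\mathcal NS_n$ and $\mathcal N'S_n$ are below $K<P_1$. From $r\le1$ at time $1$, each manager therefore charges to level $1$ if $P_1<K+c$ and buys nothing otherwise. Hence, for $r\le 1$,
$$V_1(r,\cdot)=\mathcal NS_n+(1-r)\Theta,\qquad\Theta=\min\{P_1,K+c\},$$
and likewise for $V'_1$.

Since $\|\Theta-K-c\chi_s\|_\infty\le\eta$, Lemma 4 gives $R_1\ge1-\delta$ and $R'_1\le\delta$. The final shortages are $(1-R_1)\chi_s(U_1)$ and $(1-R'_1)\chi_s(U_1)$. Taking expectations proves the theorem. ∎

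**Proof of Corollary 2.** Ordered distortion measures are separated, so Theorem 1 gives sufficiency.

Conversely, Theorem 2 gives $\rho^b\preceq\rho^{b'}$ for $b<b'$. Thus each quotient in Definition 2 for $\rho^b$ is at most each quotient for $\rho^{b'}$ at the same $s$. Fix the arguments of the two quotients and let $b'\downarrow b$, or let $b\uparrow b'$ at a right endpoint of the interval. Continuity gives $\rho^b\preceq\rho^b$ for every $b$.

Lemma 2 with $X=Z=0$ shows that $\rho^b$ agrees with a distortion measure on nondecreasing functions, and hence everywhere by law invariance. For distortion measures, $\preceq$ is the pointwise order. ∎

**Proof of Theorem 4.** For $y<y'$, let $Y=V_{t+1}(y,u,\cdot)-V_{t+1}(y',u,\cdot)$. By (5) and $g_t(s)\ge s$,
$$\Delta_t(y,u)-\Delta_t(y',u)=\nu_{g_t}(Y)-\mathbf EY\ge0.$$
Also $\Delta_t(\bar R,u)=0$. So $f^*$ is nonnegative and resource-monotone.

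We now use the standard verification argument. For any policy $\pi$, with charge levels $R_t$, (4) gives
$$V_t(R_t,U^t)\le(R_{t+1}-R_t)P_t+\Delta_t(R_{t+1},U^t)+\mathbf E\big[V_{t+1}(R_{t+1},U^{t+1})\mid U^t\big],$$
with equality under $\pi^*$. All terms are integrable by Proposition 1. Taking expectations and summing over $t$ gives
$$V_0(R_0)\le\mathbf E[\Gamma^\pi+f^*(\pi)],$$
again with equality under $\pi^*$. Therefore $\mathbf Ef^*(\pi)\le\mathbf Ef^*(\pi^*)$ implies $\mathbf E\,\Gamma^\pi\ge\mathbf E\,\Gamma^{\pi^*}$. This proves (i).

For (ii), Theorem 1 and resource-monotonicity give $f^*(\pi')\le f^*(\pi^*)$ on every path, so the same implication applies. ∎
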